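\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Heavy Tails Give Discrete-Time Diffusions\\ Exact Input-Affine Reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time reversal of a continuous-time diffusion is again affine in its noise. In discrete time this is known to fail, even for linear systems with Gaussian mixture states. We show that it holds exactly if the forward noise has a power tail and the reverse model may use finitely many extra noise channels. The result covers nonlinear systems with bounded smooth coefficients, every step after the first, and every initial law, with a number of channels that does not depend on that law. It also reverses any number of these steps in a single affine update. The heavy tail cannot be dropped: for generic initial laws the number of channels grows with the number of finite moments of the noise, and with Gaussian noise no finite number suffices. Nor does any finite number reverse a linear Gaussian diffusion started from a non-Gaussian finite Gaussian mixture.
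\end{abstract}

\section{Introduction}\label{sintro}

Diffusion models in Generative AI corrupt a data point $x_0\in\R^n$ by a recursion such as
\begin{equation}\label{ddpm}
x_{k+1}=\sqrt{1-\epsilon_k}\,x_k+\sqrt{\epsilon_k}\,u_k,\qquad u_k\sim N(0,I),\quad 0<\epsilon_k<1,
\end{equation}
and produce samples by running an approximation of its time reversal \cite{Ho,Song}. The form of the approximation comes from Anderson's theorem \cite{Anderson}: the reversal of $dx=f(x)dt+g(x)du$ is an equation of the same kind, in which the noise enters linearly. A discrete-time version would say that the sample paths of
\begin{equation}\label{forward}
x_{k+1}=f_k(x_k)+g_k(x_k)u_k,\qquad 0\le k<N,
\end{equation}
also obey an \emph{input-affine} reverse equation
\begin{equation}\label{reverse}
x_k=A_{k+1}(x_{k+1})+B_{k+1}(x_{k+1})v_{k+1},
\end{equation}
whose noise $v_{k+1}$ is white and independent of $x_{k+1},\dots,x_N$.

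Dasgupta, Anderson and Mudumbai \cite{DAM} construct exact discrete-time reversals from conditional Rosenblatt transforms, which are nonlinear in the noise. They also study \eqref{reverse}, with $v_k$ of the same dimension as $u_k$, for linear systems with Gaussian noise. In the scalar case they show that it forces a Gaussian state. In the vector case they exclude Gaussian mixtures under a conditioning assumption, and they conjecture that only Gaussian states are possible. They leave open the nonlinear systems \eqref{forward}, as well as reversal in one step for non-Gaussian data.

This paper shows that Anderson's theorem does have an exact discrete-time counterpart. We let $v_k$ have any finite dimension $M$, called the number of \emph{channels}. Then \eqref{reverse} includes every update that is a finite sum of products of a function of the state and a function of the noise, for instance every polynomial correction to a Gaussian step. Our results are as follows.

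\begin{enumerate}
\item Suppose the coefficients of \eqref{forward} are bounded and smooth and $u_k$ has a power tail of non-integer index $\alpha$, as in Assumption \ref{amain} below. Then \eqref{reverse} holds exactly for $1\le k<N$ and \emph{every initial law}, with $M$ independent of that law. One can also pass from $x_N$ to $x_1$ in a single affine step (Theorem \ref{tmain}). The index $\alpha$ may be arbitrarily large, and the system may be arbitrarily close to \eqref{ddpm}.
\item For linear or clipped linear drift and Student or Gaussian noise with $r$ finite moments, a generic initial law requires $n(M+1)\ge\binom{n+r}{n}-1$. With Gaussian noise, therefore, no finite $M$ suffices (Theorem \ref{tlower}).
\item For linear systems with Gaussian noise, the obstruction of \cite{DAM} for Gaussian mixtures holds for every $M$, with no assumption on $A_k$, $B_k$ or the law of $v_k$ (Theorem \ref{tgmm}). Yet some non-Gaussian initial laws are reversed exactly with three channels.
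\end{enumerate}

The first result rests on a statement of independent interest. Every smooth compact family of densities with a common non-integer power tail is the family of linear projections of \emph{one} finite-dimensional random vector (Theorem \ref{trep}).

We know of no earlier exact input-affine reversal for general initial laws. The exact reversal in \cite{Mo} is given $x_0$ as an input, and the results on Gaussian and Gaussian mixture kernels in \cite{Akhtar,Ishtiaque} are approximations. Heavy-tailed noise has been proposed for generative models for other reasons \cite{Pandey,Shariatian}. Markov kernels have been represented by random smooth or continuous maps \cite{Quas,Jost}, but those maps are not confined to a finite-dimensional linear space. Our use of Moser's construction \cite{Moser} follows \cite{Jost}. In econometrics, \eqref{reverse} is a random coefficient model, whose identification is studied assuming that it holds \cite{Gaillac}.

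The link between projections and polynomial moment conditions is classical \cite{Helgason}. Madych and Solmon \cite{Madych} showed that finitely many such conditions yield a signed preimage under the Radon transform with power decay. Lemma \ref{lcorrect} adapts that principle. What has to be added is a choice of projections that makes the moment conditions hold, and a way to make the preimage positive.

Section \ref{sprel} states the problem. Section \ref{srep} proves the representation theorem, and Section \ref{smain} uses it to construct reverse models. Section \ref{slower} bounds the number of channels from below. Section \ref{sgmm} treats Gaussian mixtures, Section \ref{sex} gives the three-channel example, and Section \ref{sconc} concludes.

\section{Problem Statement and Preliminaries}\label{sprel}

Throughout, $x_0,u_0,\dots,u_{N-1}$ are jointly independent random vectors in $\R^n$. We may enlarge the probability space by uniform random vectors $w_k$, independent of these and of each other.

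\medskip\noindent
\textbf{Problem Statement:} For a given range of steps $k$, find an integer $M$, measurable maps $A_{k+1}:\R^n\to\R^n$ and $B_{k+1}:\R^n\to\R^{n\times M}$, and random vectors $v_{k+1}\in\R^M$ such that: 1) \eqref{reverse} holds almost surely; 2) $v_{k+1}$ is independent of $(x_{k+1},\dots,x_N)$; 3) the $v_{k+1}$ are jointly independent.
\medskip

A solution is an \emph{input-affine reverse model with $M$ channels}. If 1) is required only on the event $x_{k+1}\in O$, the model is \emph{exact on $O$}. The formulation in \cite{DAM} also asks for a bijection between the forward and reverse variables. Theorem \ref{tmain} supplies one, with $w_k$ counted as forward noise that does not affect the state. Our negative results do not assume a bijection.

The first lemma reduces the problem to one about conditional laws. Its independence argument is that of \cite[Lemma 1]{DAM}.

\begin{lemma}\label{lreduce}
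A model with coefficients $A_{k+1},B_{k+1}$ that is exact on $O$ exists iff, for each step $k$, there is a random vector $V$ with the following property. For almost every $x\in O$ under the law of $x_{k+1}$, the vector $A_{k+1}(x)+B_{k+1}(x)V$ has the conditional law of $x_k$ given $x_{k+1}=x$.
\end{lemma}
\begin{proof}
For necessity take $V=v_{k+1}$. For sufficiency, use $w_k$ to draw $v_{k+1}$ as follows. If $x_{k+1}=x\in O$ and $x_k=z$, draw it from the conditional law of $V$ given $A_{k+1}(x)+B_{k+1}(x)V=z$. If $x_{k+1}\notin O$, draw it from the law of $V$. Then 1) holds on $O$. Given $x_{k+1}$ alone, $v_{k+1}$ has the law of $V$, so it is independent of $x_{k+1}$.

The pair $(v_{k+1},x_{k+1})$ is independent of $(u_i,w_i)_{i>k}$. Hence $v_{k+1}$ is independent of $(x_{k+1},(u_i,w_i)_{i>k})$. These variables determine all later states and all later $v_i$, which gives 2) and 3).
\end{proof}

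Our negative results all use the following observation. The entries of the vectors $A_{k+1}(x)+B_{k+1}(x)V$, with $x$ ranging over the non-exceptional points, span a space $\cL$ of random variables with
\begin{equation}\label{dimL}
\dim\cL\le M+1.
\end{equation}

We next fix the smoothness classes. Write $\jb{y}=(1+|y|^2)^{1/2}$, $\Theta=[-2,2]^d$ and $\Theta_0=[-1,1]^d$. For a smooth scalar or vector function $e(y,\theta)$ on $\R^n\times\Theta$, put
\[
\|e\|_{s,\ell}=\max_{|\beta|+|\gamma|\le\ell}\ \sup_{y,\theta}\ \jb{y}^{|\beta|-s}\,|\partial_y^\beta\partial_\theta^\gamma e(y,\theta)|.
\]
Let $\cS^s$ be the class of functions for which this is finite for every $\ell$. The same notation applies to functions of $y$ alone.

The product rule gives $\cS^s\cS^{s'}\subset\cS^{s+s'}$. If $T\in\cS^1$ and $\jb{T(y,\theta)}\ge c\jb{y}$ with $c>0$, the chain rule shows that $(e\circ T)(y,\theta)=e(T(y,\theta),\theta)$ obeys
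\begin{equation}\label{chain}
\|e\circ T\|_{s,\ell}\le C\|e\|_{s,\ell},
\end{equation}
where $C$ depends on $T$ only through $c$ and $\|T\|_{1,\ell}$. Inverses, gradients and divergences are always taken in $y$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{assumption}\label{amain}
There is a non-integer $\alpha>0$ such that, for each $k$ in \eqref{forward}:
\begin{enumerate}
\item The matrix $g_k(x)$ is invertible, and the entries of $f_k$, $g_k$ and $g_k^{-1}$ lie in $\cS^0$.
\item The noise $u_k$ has density $Q_k(1,u)$, where $Q_k$ is smooth and positive on $\R^{1+n}\setminus\{0\}$ and $Q_k(\lambda s,\lambda u)=\lambda^{-n-\alpha}Q_k(s,u)$ for all $\lambda>0$.
\end{enumerate}
\end{assumption}

\emph{Nothing is assumed about $x_0$.} Let $t_M(v)\propto(1+|v|^2/\alpha)^{-(M+\alpha)/2}$ denote the Student density on $\R^M$, and $\phi_M$ the standard Gaussian density. Condition 2) holds for $t_n$. It also holds for $(1-\varepsilon)\phi_n+\varepsilon t_n$ with any $0<\varepsilon<1$, because $|s|^{-n-\alpha}\phi_n(u/s)$ extends smoothly by zero to $s=0$, $u\ne0$. Condition 1) holds for constant invertible $g_k$ and for multiples of the radial clipping map
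\begin{equation}\label{clip}
f(x)=\chi(|x|/R)\,x+\big(1-\chi(|x|/R)\big)\,Rx/|x|,
\end{equation}
which is the identity for $|x|\le R$.

\section{Prescribing the projections of a random vector}\label{srep}

Fix $n$, $d$ and a non-integer $\alpha>0$, and abbreviate $\|\cdot\|_{-n-\alpha,\ell}$ to $\|\cdot\|_\ell$. A \emph{regular family of index $\alpha$} is a function $p\in\cS^{-n-\alpha}$ such that each $p(\cdot,\theta)$ is a probability density and
\[
p(y,\theta)\ge c\jb{y}^{-n-\alpha}\quad\text{for some }c>0.
\]
The \emph{bounds} of $p$ are $c$ and upper bounds for the norms $\|p\|_\ell$. A quantity is \emph{controlled} if it can be chosen to depend only on $n,d,\alpha$, these bounds, and any explicitly given parameters. For $b\in\R^m$ and $V=(V_1,\dots,V_m)\in(\R^n)^m$, write $b\cdot V=\sum_i b_iV_i$.

We seek $b(\theta)$ and $V$ such that $b(\theta)\cdot V$ has density $p(\cdot,\theta)$. Section \ref{sapprox} achieves this approximately, with a small relative error even in the tails. Section \ref{scorrect} shows that a Student law can absorb any such error exactly.

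\subsection{Approximation by a random polynomial}\label{sapprox}

We first carry out Moser's construction \cite{Moser} with estimates at infinity.

\begin{lemma}\label{lmoser}
For a regular family $p$ there are diffeomorphisms $T(\cdot,\theta)$ of $\R^n$ that push $p(\cdot,0)$ forward to $p(\cdot,\theta)$, with $T$ and $T^{-1}$ in $\cS^1$ and of controlled norms.
\end{lemma}
\begin{proof}
Put $e=p-p(\cdot,0)$. We first solve $\dv\Phi=e$ with $\Phi\in\cS^{1-n-\alpha}$. For $y\ne0$ let
\[
\Phi_0(y,\theta)=-y\int_1^\infty e(\tau y,\theta)\,\tau^{n-1}d\tau .
\]
Then $\dv\Phi_0=-\int_1^\infty\partial_\tau[\tau^ne(\tau y,\theta)]\,d\tau=e$. Since $\int_1^\infty\tau^{-1-\alpha}d\tau<\infty$, differentiation under the integral shows that $\Phi_1=(1-\chi(2|y|))\Phi_0$ lies in $\cS^{1-n-\alpha}$.

The remainder $e_0=e-\dv\Phi_1$ is supported in the unit ball. Its integral is zero, because $\int e\,dy=0$ and the flux of $\Phi_1$ through a sphere of radius $R$ is $O(R^{-\alpha})$. Take a smooth probability density $\rho$ supported in $[-1,1]$. For $1\le i\le n$ set
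\[
e_i=\rho(y_1)\cdots\rho(y_i)\int e_0\,dy_1\cdots dy_i,\qquad
\Phi_2^{(i)}=\int_{-\infty}^{y_i}(e_{i-1}-e_i)\,dy_i .
\]
The field $\Phi_2$ is supported in $[-1,1]^n$ and has divergence $e_0-e_n=e_0$. Thus $\Phi=\Phi_1+\Phi_2$ is a solution, and its norms are controlled.

For $0\le\tau\le1$ let $p_\tau=p(\cdot,0)+\tau e$ and $h_\tau=-\Phi/p_\tau$. The lower bound on $p$ gives $h_\tau\in\cS^1$, with controlled norms uniformly in $\tau$. In particular $|h_\tau|\le C\jb y$. So the flow $T_\tau$ of $h_\tau$ exists for $0\le\tau\le1$, and $\jb{T_\tau(y,\theta)}$ is comparable to $\jb y$. Since $\partial_\tau p_\tau+\dv(p_\tau h_\tau)=0$, the flow carries $p_0$ to $p_\tau$.

Each derivative $\partial_y^\beta\partial_\theta^\gamma T_\tau$ of positive order solves a linear differential equation with the bounded coefficient $(\nabla h_\tau)\circ T_\tau$. By induction on the order, its initial value and forcing term are $O(\jb y^{1-|\beta|})$. Gronwall's inequality gives $T=T_1\in\cS^1$ with controlled norms. The backward flow gives the same for $T^{-1}$.
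\end{proof}

\begin{lemma}\label{lapprox}
Given a regular family $p$, an integer $\ell\ge0$ and $\eta>0$, there are a controlled integer $K$ and random vectors $W_\gamma\in\R^n$, $\gamma\in\{0,\dots,K\}^d$, such that $\sum_\gamma\theta^\gamma W_\gamma$ has a density $\tilde p(\cdot,\theta)$ with $\tilde p\in\cS^{-n-\alpha}$ and $\|\tilde p-p\|_\ell\le\eta$.
\end{lemma}
\begin{proof}
Let $T$ be as in Lemma \ref{lmoser}. Let $\tilde T(y,\theta)=\sum_\gamma\theta^\gamma\tilde T_\gamma(y)$ be its Bernstein polynomial on $\Theta$, of degree $K$ in each entry of $\theta$. Put $W_\gamma=\tilde T_\gamma(W)$, where $W$ has density $p(\cdot,0)$.

The Bernstein polynomial of a function $h$ differs from $h$ in the $C^j$ norm by at most $C_jK^{-1/2}\|h\|_{C^{j+1}}$ \cite{Lorentz}. Applying this to $h=\jb y^{|\beta|-1}\partial_y^\beta T(y,\cdot)$ gives $\|\tilde T-T\|_{1,\ell+2}\le CK^{-1/2}$. By \eqref{chain}, the function $\Delta=(\tilde T-T)\circ T^{-1}\in\cS^1$ obeys the same bound.

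Take $K$ large enough that $|\Delta|\le\jb y/2$ and the operator norm of $\nabla\Delta$ is at most $1/2$. For $0\le\tau\le1$ the map $U_\tau=\mathrm{id}+\tau\Delta$ is then a diffeomorphism, and $\jb{U_\tau}$ is comparable to $\jb y$. Differentiating $U_\tau\circ U_\tau^{-1}=\mathrm{id}$ shows that $U_\tau^{-1}\in\cS^1$ and $\|U_\tau^{-1}\|_{1,\ell+2}\le C$. Hence the image of $p$ under $U_\tau$,
\[
\tilde p_\tau=\big(p/\det\nabla U_\tau\big)\circ U_\tau^{-1},
\]
lies in $\cS^{-n-\alpha}$ and has $\|\tilde p_\tau\|_{\ell+1}\le C$. These constants are controlled and independent of $K$.

We have $\tilde p_0=p$, and $\tilde p_1=\tilde p$ because $\tilde T=U_1\circ T$. The continuity equation
\[
\partial_\tau\tilde p_\tau=-\dv\big(\tilde p_\tau\,(\Delta\circ U_\tau^{-1})\big)
\]
now gives $\|\tilde p-p\|_\ell\le CK^{-1/2}$.
\end{proof}

\subsection{Exact correction}\label{scorrect}

If $V$ has density $t_{nm}$ and $b$ is a unit vector, then $b\cdot V$ has density $t_n$, since $V$ is a standard Gaussian vector times an independent scalar. We now perturb all these projections in a prescribed way.

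The moments of $b\cdot V$ are polynomials in $b$, and this constrains the perturbation. However, only finitely many moments exist, and we can make each of them a coordinate of $b$. Let $r=\lfloor\alpha\rfloor$, and let $D=\binom{n+r}{n}-1$ be the number of multi-indices $\beta$ with $1\le|\beta|\le r$. Put $\Lambda=(3+4d+D)^{1/2}$.

\begin{lemma}\label{lcorrect}
For every integer $J\ge0$ there are an integer $\ell$ and an $\eta>0$, depending only on $n,d,\alpha,J$, with the following property. Suppose $a:\Theta\to\R^J$ is smooth with $|a|\le1$, and $e\in\cS^{-n-\alpha}$ is real with
\[
\int e(y,\theta)\,dy=0,\qquad\|e\|_\ell\le\eta .
\]
Then there are a smooth unit vector
\begin{equation}\label{bform}
b(\theta)=\Lambda^{-1}\big(1,\theta,a(\theta),c(\theta),c_*(\theta)\big)\in\R^{2+d+J+D}
\end{equation}
and a random vector $V$ with a smooth positive density, such that $b(\theta)\cdot V$ has density $t_n+e(\cdot,\theta)$ for all $\theta\in\Theta_0$. If $\alpha<1$, then $b$ does not depend on $e$.
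\end{lemma}
\begin{proof}
Let $M=n(2+d+J+D)$, $L=M+r+2$ and $\ell=3L$. The constants below depend only on $n,d,\alpha,J$, and in particular not on $\eta$.

\emph{Step 1: the projections.} For $1\le|\beta|\le r$ let $\mu_\beta(\theta)=\int y^\beta e(y,\theta)\,dy$. Then $|\mu_\beta|\le C_0\eta$, where $C_0=\int\jb y^{r-n-\alpha}dy$. Define
\[
c_\beta=\frac{\mu_\beta}{C_0\eta},\qquad c_*=\big(\Lambda^2-1-|\theta|^2-|a|^2-|c|^2\big)^{1/2}\ge1 .
\]
This makes \eqref{bform} a smooth unit vector. If $\alpha<1$, there are no entries $c_\beta$.

\emph{Step 2: a Fourier estimate.} Let $\hat e(\omega,\theta)=\int \exp(i\omega^\top y)\,e(y,\theta)\,dy$, and
\[
E(\omega,\theta)=\hat e(\omega,\theta)-\chi(|\omega|)\sum_{1\le|\beta|\le r}\mu_\beta(\theta)\frac{(i\omega)^\beta}{\beta!}.
\]
We claim that for $|\beta|,|\gamma|\le L$,
\begin{equation}\label{Ebound}
|\partial_\omega^\beta\partial_\theta^\gamma E|\le
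\begin{cases}C\eta\,|\omega|^{\alpha-|\beta|},&0<|\omega|\le1,\\ C\eta\,|\omega|^{-2L},&|\omega|\ge1.\end{cases}
\end{equation}
Write $e=\sum_{j\ge0}e_j$, where $e_0=\chi(|y|)e$ and $e_j=[\chi(2^{-j}|y|)-\chi(2^{1-j}|y|)]e$ for $j\ge1$. The functions $2^{j(n+\alpha)}e_j(2^jy,\theta)$ are supported in $|y|\le2$ and have $C^\ell$ norm at most $C\eta$. Integration by parts gives, for $\omega\ne0$,
\[
|\partial_\omega^\beta\partial_\theta^\gamma\hat e|\le C\eta\sum_{j\ge0}2^{j(|\beta|-\alpha)}\jb{2^j\omega}^{-2L}.
\]
The term subtracted from $\hat e$ is supported in $|\omega|\le2$ and has derivatives $O(\eta)$. Summing the series therefore proves \eqref{Ebound} when $|\omega|\ge1$, and also when $|\omega|\le1$ and $|\beta|\ge r+1$.

For $|\beta|\le r$, the function $\partial_\omega^\beta\partial_\theta^\gamma E$ is continuous and vanishes at $\omega=0$, by the definition of the $\mu_\beta$ and because $\int e\,dy=0$. Since $\alpha$ is not an integer, $\alpha-r-1>-1$. We may thus integrate the bound of order $r+1$ repeatedly along rays from the origin. This proves the remaining cases.

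\emph{Step 3: extension to $\R^M$.} Split $\xi\in\R^M$ into blocks in $\R^n$, one for each entry of $b$. Call $\xi_0$, $\xi_j$ and $\xi_\beta$ the blocks that match the entries $1$, $\theta_j$ and $c_\beta$. The point $\xi=b(\theta)\otimes\omega$ has
\[
|\xi|=|\omega|,\qquad\Lambda\xi_0=\omega,\qquad\Lambda\xi_j=\theta_j\omega,\qquad\Lambda\xi_\beta=c_\beta(\theta)\omega .
\]
The map $\vartheta(\xi)=(\xi_j^\top\xi_0/|\xi_0|^2)_{j=1}^d$ recovers $\theta$ at such a point when $\omega\neq0$. Take a smooth real $\zeta$ equal to $1$ on $\Theta_0$ and supported in the interior of $\Theta$. Define
\[
F_0(\xi)=\chi\!\left(\frac{|\xi|}{\Lambda|\xi_0|}\right)\zeta(\vartheta(\xi))\,E\big(\Lambda\xi_0,\vartheta(\xi)\big),
\]
extended by zero where $\xi_0=0$ or $\vartheta(\xi)\notin\Theta$. For each $\beta$ with $1\le|\beta|\le r$, choose $l$ with $\beta_l\ge1$, and let $\beta'$ be $\beta$ with $\beta_l$ reduced by one. With $\xi_\beta^{(l)}$ the $l$-th entry of $\xi_\beta$, define
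\[
F_\beta(\xi)=C_0\eta\,\chi(|\xi|)\,(i\Lambda)^{|\beta|}\,\xi_\beta^{(l)}\,\xi_0^{\beta'}/\beta! .
\]
The function $F=F_0+\sum_\beta F_\beta$ is continuous, and $F(-\xi)=\overline{F(\xi)}$. Substitution gives
\begin{equation}\label{slice}
F\big(b(\theta)\otimes\omega\big)=\hat e(\omega,\theta),\qquad\theta\in\Theta_0,\ \omega\in\R^n .
\end{equation}

\emph{Step 4: positivity.} Since $e\in\cS^{-n-\alpha}$, the function $F$ decays faster than any power. Its inverse Fourier transform $\sigma$ is therefore smooth, and it is real. We claim that
\begin{equation}\label{sigmabound}
|\sigma(v)|\le C\eta\,\jb v^{-M-\alpha}.
\end{equation}
Each $F_\beta$ is $\eta$ times a fixed smooth compactly supported function, so its contribution obeys \eqref{sigmabound}.

On the support of $F_0$ we have $|\xi_0|\le|\xi|\le2\Lambda|\xi_0|$. The two cutoffs and $\vartheta$ are homogeneous of degree zero. By the chain rule, $\partial_\xi^\beta F_0$ obeys \eqref{Ebound} with $\xi$ in place of $\omega$, for $|\beta|\le L$. Split $F_0$ smoothly into a part supported in $|\xi|\ge1$ and parts supported in $2^{-j-1}\le|\xi|\le2^{-j+1}$, $j\ge0$. Integrating by parts bounds the sum of their inverse transforms by
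\[
C\eta\jb v^{-L}+C\eta\sum_{j\ge0}2^{-j(M+\alpha)}\jb{2^{-j}v}^{-L}.
\]
As $L>M+\alpha$, splitting the sum at $2^j=\jb v$ proves \eqref{sigmabound}.

Now fix $\eta$ so small that \eqref{sigmabound} implies $|\sigma|\le t_M/2$. Since $\int\sigma=F(0)=0$, the function $t_M+\sigma$ is a smooth positive probability density. Let $V$ have this density. By \eqref{slice}, $b(\theta)\cdot V$ has characteristic function $\hat t_n+\hat e(\cdot,\theta)$ for every $\theta\in\Theta_0$.
\end{proof}

\subsection{The representation theorem}

\begin{theorem}\label{trep}
Let $p$ be a regular family of non-integer index $\alpha$. There are a controlled integer $m$, a smooth unit vector $b:\Theta\to\R^m$ whose first entry is a nonzero constant, and a random vector $V\in\R^{nm}$ with a smooth positive density, such that
\[
b(\theta)\cdot V\ \text{ has density }\ p(\cdot,\theta)\quad\text{for every }\theta\in\Theta_0 .
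\]
If $\alpha<1$, the same $b$ serves for all families with the same bounds.
\end{theorem}
\begin{proof}
Choose a controlled $\varepsilon>0$ with $4\varepsilon t_n\le p$. Define $p'$ and $p''$ by
\[
p=(1-\varepsilon)p'+\varepsilon t_n,\qquad p'=(1-\varepsilon)p''+\varepsilon t_n .
\]
Both are at least $p/2$, so both are regular with controlled bounds.

We first represent $p'$. Take $\ell,\eta$ from Lemma \ref{lcorrect} with $J=0$. Lemma \ref{lapprox} gives a random polynomial of controlled degree whose density obeys $\|p''-\tilde p\|_\ell\le\varepsilon\eta$. Then
\[
p'=(1-\varepsilon)\tilde p+\varepsilon(t_n+e),\qquad e=\tfrac{1-\varepsilon}{\varepsilon}(p''-\tilde p).
\]
Lemma \ref{lcorrect} represents $t_n+e$ as the density of some $\bar b(\theta)\cdot\bar V$. Let $a(\theta)$ list the monomials $\theta^\gamma$ followed by $\bar b(\theta)$. By an independent coin toss, let $V'$ equal $((W_\gamma),0)$ with probability $1-\varepsilon$ and $(0,\bar V)$ otherwise. Then $a(\theta)\cdot V'$ has density $p'(\cdot,\theta)$ for $\theta\in\Theta_0$. After rescaling $a$ and $V'$ by reciprocal controlled constants, we may assume $|a|\le1$.

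We now represent $p$ by a vector that has a density. Let $p'_\delta$ be the convolution of $p'$ with $N(0,\delta^2I_n)$. The mean value theorem and the inequality $\jb{y-z}^{-s}\le2^{s/2}\jb y^{-s}\jb z^{s}$, $s\ge0$, give $\|p'-p'_\delta\|_j\le C_j\delta$ for every $j$ and $0<\delta\le1$. Write
\[
p=(1-\varepsilon)p'_\delta+\varepsilon(t_n+e'),\qquad e'=\tfrac{1-\varepsilon}{\varepsilon}(p'-p'_\delta).
\]
For small $\delta$, Lemma \ref{lcorrect} applies to $a$ and $e'$. It gives $b$ of the form \eqref{bform} and a vector with a smooth positive density whose projections have densities $t_n+e'$.

Since $|b|=1$, the vector $(0,0,\Lambda V',0,0)+\delta G$, with $G$ an independent standard Gaussian, has projections with densities $p'_\delta$. It also has a smooth positive density. Let $V$ be the mixture of these two vectors, with weights $\varepsilon$ and $1-\varepsilon$ respectively.

The dimension $m$ depends only on $n,d,\alpha$ and the degree $K$. If $\alpha<1$, the same is true of $\bar b$, $a$ and $b$.
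\end{proof}

\section{Construction of input-affine reverse diffusions}\label{smain}

Theorem \ref{trep} needs a compact parameter set, whereas the state ranges over $\R^n$. The next lemma shows that under Assumption \ref{amain} the conditional densities extend smoothly to infinite values of the state. We take $d=n$ and use the map of $\R^n$ onto the open unit ball given by
\[
\theta(x)=x/(1+\jb x).
\]

\begin{lemma}\label{lposterior}
Under Assumption \ref{amain}, for $1\le j<k\le N$ there is a regular family $p$ of index $\alpha$ such that $p(\cdot,\theta(x))$ is the density of $x_j$ given $x_k=x$. Its bounds do not depend on the law of $x_0$.
\end{lemma}
\begin{proof}
All the pairs $(f_i(z),g_i(z))$ lie in one compact subset of $\R^n\times GL(n)$. Put
\[
\kappa_i(y;f,g)=Q_i\big(1,g^{-1}(y-f)\big)/|\det g| .
\]
By homogeneity of $Q_i$, this function of $y$ and all its derivatives in $(f,g)$ lie in $\cS^{-n-\alpha}$, and $\kappa_i\ge c\jb y^{-n-\alpha}$. These estimates are uniform for $(f,g)$ in compact sets. Hence the density
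\[
p_j(y)=E\big[\kappa_{j-1}\big(y;f_{j-1}(x_{j-1}),g_{j-1}(x_{j-1})\big)\big]
\]
of $x_j$ is regular, with bounds independent of the law of $x_0$.

Let $s=1-|\theta|^2$. For $\theta=\theta(x)$ we have $s>0$ and $x=2\theta/s$. Therefore
\[
\kappa_{k-1}(x;f,g)=s^{n+\alpha}\,\Psi_{k-1}(\theta,f,g),\qquad
\Psi_{k-1}=\frac{Q_{k-1}\big(s,g^{-1}(2\theta-sf)\big)}{|\det g|}.
\]
The vector $(s,2\theta-sf)$ never vanishes. So $\Psi_{k-1}$ is smooth and positive for \emph{all} $\theta\in\R^n$. For $i=k-2,\dots,j$ define
\[
\Psi_i(\theta,f,g)=\int\kappa_i(y;f,g)\,\Psi_{i+1}\big(\theta,f_{i+1}(y),g_{i+1}(y)\big)\,dy .
\]
These functions are positive, and they are smooth by differentiation under the integral.

The transition density from $x_j=z$ to $x_k=x$ is $s^{n+\alpha}\Psi_j(\theta,f_j(z),g_j(z))$. The factor $s^{n+\alpha}$ cancels in Bayes' formula, leaving
\[
p(z,\theta)=\frac{p_j(z)\,\Psi_j(\theta,f_j(z),g_j(z))}{\int p_j(y)\,\Psi_j(\theta,f_j(y),g_j(y))\,dy}.
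\]
On $\R^n\times\Theta$ the factor $\Psi_j(\theta,f_j(z),g_j(z))$ lies in $\cS^0$ and is bounded below by a positive constant. It does not depend on the law of $x_0$. The result follows.
\end{proof}

We can now give the main result.

\begin{theorem}\label{tmain}
Suppose \eqref{forward} obeys Assumption \ref{amain}. There is an integer $M$ such that the following hold for every law of $x_0$.
\begin{itemize}
\item[(A)] The steps $1\le k<N$ have an input-affine reverse model with $M$ channels,
\[
x_k=B_{k+1}(x_{k+1})\,v_{k+1}.
\]
Here $B_{k+1}$ is smooth, $B_{k+1}B_{k+1}^\top=I$, and $v_{k+1}$ has a smooth positive density. With $w_k$ uniform on $(0,1)^{M-n}$, the map $(x_k,u_k,w_k)\mapsto(x_{k+1},v_{k+1})$ is a bijection up to null sets.
\item[(B)] There are a smooth $B:\R^n\to\R^{n\times M}$ and a random vector $v$ independent of $x_N$ such that $x_1=B(x_N)v$ almost surely.
\item[(C)] If $\alpha<1$, the matrices in (A) and (B) are the same for all laws of $x_0$.
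\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem \ref{trep} to the families of Lemma \ref{lposterior}, using common bounds for all pairs of times and all initial laws. Put $M=nm$ and $B(x)=b(\theta(x))^\top\otimes I_n$. Lemma \ref{lreduce} gives the model in (A). The first paragraph of its proof, applied to $(x_1,x_N)$, gives (B). Part (C) follows from the last statement of Theorem \ref{trep}.

For the bijection, write $v_{k+1}=(v^0,v')$ with $v^0\in\R^n$. The first entry of $b$ is a nonzero constant, so $(x_{k+1},v_{k+1})$ and $(x_k,x_{k+1},v')$ determine each other. Given $(x_k,x_{k+1})$, the vector $v'$ has a positive density on $\R^{M-n}$. We may therefore draw it by applying its inverse conditional Rosenblatt transform \cite{Rosenblatt} to $w_k$. This is a bijection between $w_k$ and $v'$ up to null sets. Finally, $(x_k,x_{k+1})$ and $(x_k,u_k)$ determine each other, since $g_k$ is invertible.
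\end{proof}

In Anderson's theorem the reverse noise has a fixed law, and the data enter through the drift. In (C) the coefficients are fixed, and the data enter only through the law of the noise.

Systems covered by Theorem \ref{tmain} come arbitrarily close to \eqref{ddpm}. Replace $x_k$ on the right of \eqref{ddpm} by its clipped value \eqref{clip}, and give $u_k$ the density $(1-\varepsilon)\phi_n+\varepsilon t_n$. Under the natural coupling the two paths agree, unless a Student sample is drawn or the Gaussian path leaves the ball of radius $R$. For small $\varepsilon$ and large $R$ this has arbitrarily small probability, uniformly over initial laws supported in a given ball.

The reversal stops at $x_1$, which can be made as close to the data as desired by taking a small first step. If $x_0$ has a regular density of index $\alpha$, the same proof covers $k=0$, with $M$ depending on its bounds. For arbitrary $x_0$ that step must be excluded. Indeed, let $x_0\in\{0,1\}$, with a conditional probability given $x_1$ that is continuous and nonconstant. Then $\cL$ is spanned by infinitely many distinct indicator variables. By \eqref{dimL} finitely many of them span $\cL$, so all are measurable with respect to one finite algebra of events. This is impossible.

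Without clipping, we obtain exactness on any prescribed bounded set.

\begin{theorem}\label{tlinear}
Let $x_{k+1}=F_kx_k+G_ku_k$, with $F_k,G_k$ nonsingular and $x_0$ bounded. Suppose the noise obeys 2) of Assumption \ref{amain} and $2\alpha$ is not an integer. For every $R>0$, the steps $1\le k<N$ have an input-affine reverse model with finitely many channels that is exact on $\{|x|\le R\}$.
\end{theorem}
\begin{proof}
Regular densities of index $\alpha$ are closed under nonsingular linear maps. They are also closed under convolution. To see this, let $p,q$ be regular, fix $y$ with $\rho=|y|\ge1$, and put $\bar p(z)=\chi(4|z|/\rho)p(z)$. In
\[
\partial^\beta(p*q)(y)=(\bar p*\partial^\beta q)(y)+\big(\partial^\beta(p-\bar p)*q\big)(y),
\]
both terms are $O(\rho^{-n-\alpha-|\beta|})$. The lower bound follows by restricting the convolution integral to the unit ball.

The density of $x_1$ is regular because $x_0$ is bounded. Hence so is the density $p_k$ of each later state. Given $x_{k+1}=R\theta$, the density of $x_k$ is proportional to $p_k(z)\,Q_k(1,G_k^{-1}(R\theta-F_kz))$. For $\theta\in\Theta$ this defines a regular family of non-integer index $n+2\alpha$. Apply Theorem \ref{trep} and Lemma \ref{lreduce}.
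\end{proof}

The Appendix shows that one cannot take $R=\infty$ here. Thus the boundedness in Assumption \ref{amain} cannot simply be dropped.

\section{Finite moments and the number of channels}\label{slower}

We now show that the heavy tail is needed. Consider
\begin{equation}\label{cliplinear}
x_{k+1}=\rho_kf(x_k)+\lambda_ku_k,\qquad\rho_k,\lambda_k>0,
\end{equation}
where $f$ is the identity or the map \eqref{clip}. The noise density $q$ is either $t_n$ with non-integer $\alpha$, or $\phi_n$, in which case we set $\alpha=\infty$.

Fix a step $k$ and a positive integer $r<\alpha$. For $|\beta|\le r$ and $x\in\R^n$, define
\[
h_{\beta,x}(z)=z^\beta q\Big(\frac{x-\rho_kf(z)}{\lambda_k}\Big),\qquad H_{\beta,x}=P_0\cdots P_{k-1}h_{\beta,x},
\]
where $(P_jh)(z)=E[h(\rho_jf(z)+\lambda_ju_j)]$. Each $P_j$ preserves the class of continuous functions of growth $O(\jb z^r)$. If $x_0$ has a compactly supported law $\pi$, then
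\begin{equation}\label{postmom}
m_\beta(x):=E[x_k^\beta\mid x_{k+1}=x]=\frac{\int H_{\beta,x}\,d\pi}{\int H_{0,x}\,d\pi},
\end{equation}
and this is continuous in $x$.

\begin{lemma}\label{lindep}
For distinct $y_1,\dots,y_J\in\R^n$, the functions $H_{\beta,y_i}$, with $|\beta|\le r$ and $1\le i\le J$, are linearly independent on the unit ball.
\end{lemma}
\begin{proof}
We first show that if $h$ is continuous of growth $O(\jb z^r)$ and $P_jh$ vanishes near the origin, then $h=0$. Let $\bar q$ be the density of $\lambda_ju_j$. It extends holomorphically to a complex strip, where it remains integrable against $\jb z^r$, locally uniformly in translations. So $h*\bar q$ is real analytic. It vanishes near the origin, and hence everywhere.

Being a Gaussian scale mixture, $\bar q$ has a positive Fourier transform that is smooth away from zero. Every $\psi$ whose transform is smooth and compactly supported away from zero is thus $\bar q*\psi_1$ for a Schwartz function $\psi_1$. By Fubini's theorem, $h*\psi=0$. The transform of $h$ is therefore supported at zero, so $h$ is a polynomial of degree at most $r$. Convolution with $\bar q$ preserves its leading part, and so $h=0$.

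A linear relation among the $H_{\beta,y_i}$ on the ball thus gives the same relation among the $h_{\beta,y_i}$. Near the origin, and then everywhere by analyticity, we obtain
\[
\sum_i\Pi_i(z)\,q\big((y_i-\rho_kz)/\lambda_k\big)=0
\]
with polynomials $\Pi_i$. In the Gaussian case all $\Pi_i$ vanish, because distinct exponentials are independent over the polynomials.

In the Student case, restrict to any line $z=z_0+s\nu$ for which the numbers $\nu^\top y_i$ are distinct. The $i$-th term is a positive multiple of $\Pi_i(z_0+s\nu)[(s-s_i)^2+d_i^2]^{-(n+\alpha)/2}$, with distinct real $s_i$ and with $d_i>0$. The exponent is not an integer. Unless $\Pi_i$ vanishes on the line, this term has a branch point at $s_i+\sqrt{-1}\,d_i$, where the other terms continue holomorphically. So again all $\Pi_i$ vanish.
\end{proof}

\begin{theorem}\label{tlower}
Consider \eqref{cliplinear}, a step $k$ and a nonempty open set $O\subset\R^n$. Give the probability laws on the closed unit ball the weak topology. For all initial laws in a dense $G_\delta$ set, every input-affine reverse model of step $k$ that is exact on $O$ has
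\begin{equation}\label{count}
n(M+1)\ge\binom{n+r}{n}-1\quad\text{for every positive integer }r<\alpha .
\end{equation}
In particular, with Gaussian noise these laws have no such model for any finite $M$.
\end{theorem}
\begin{proof}
Fix $r$, and let $D$ be the right side of \eqref{count}. Let $m(x)\in\R^D$ list the moments \eqref{postmom} with $1\le|\beta|\le r$.

Suppose there is a model with $n(M+1)<D$. The space $\cL$ in \eqref{dimL} is spanned by variables with finite $r$-th moments. Expanding $A_{k+1}(x)+B_{k+1}(x)V$ in a basis of $\cL$ expresses $m(x)$ as a fixed polynomial function of at most $n(M+1)$ coefficients. Any $D$ polynomials in fewer than $D$ variables are algebraically dependent. So some nonzero polynomial vanishes at $m(x)$ for almost every $x\in O$, and by continuity for every $x\in O$.

We show that generic laws admit no such polynomial. Fix a degree $K$, and let $J$ be the number of monomials of degree exactly $K$ in $D+1$ variables. Choose distinct $y_1,\dots,y_J\in O$. Let $\mathcal D(\pi)$ be the determinant of the matrix of these monomials, evaluated at the $J$ vectors $(\int H_{\beta,y_i}d\pi)_{|\beta|\le r}$. If $\mathcal D(\pi)\ne0$, then no nonzero polynomial of degree at most $K$ vanishes at all the $m(y_i)$.

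The set $\{\mathcal D\ne0\}$ is open. To see that it is dense, note that $\mathcal D$ is a nonzero homogeneous polynomial in the $J(D+1)$ integrals. By Lemma \ref{lindep}, there are finitely many point masses $\delta_{z_l}$ in the ball whose vectors of integrals span $\R^{J(D+1)}$. Thus $\mathcal D(\pi+\sum_l\tau_l\delta_{z_l})$ is a nonzero polynomial in $(\tau_l)$. It is nonzero for some arbitrarily small positive $\tau_l$, and normalizing the measure preserves this.

Baire's theorem, applied over all $K$ and $r$, completes the proof.
\end{proof}

For the clipped system, Theorems \ref{tmain} and \ref{tlower} give a dichotomy. With Student noise of any non-integer index, one finite number of channels serves all initial laws. That number grows at least like $\alpha^n$ for fixed $n$, and at the Gaussian limit it is infinite.

\section{Linear forward processes and Gaussian mixtures}\label{sgmm}

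Counting moments does not settle the case of Gaussian mixtures, since their conditional moments are polynomials in finitely many weights and means. We use a different obstruction. As observed in \cite[Appendix]{DAM}, one component of a mixture dominates exponentially along a suitable ray. We show that the projections of a single finite-dimensional vector cannot become Gaussian that quickly.

We need \L ojasiewicz's inequality \cite[Cor.~2.6.7]{BCR}. If a real polynomial $P$ has a nonempty real zero set $\Gamma$, then on each compact set $\dist(\cdot,\Gamma)^a\le C|P|$ for some $a,C>0$.

\begin{theorem}\label{tgmm}
Let $x_{k+1}=F_kx_k+G_ku_k$, with $F_k,G_k$ nonsingular and $u_k\sim N(0,I)$. Let $x_0$ be a finite mixture of possibly degenerate Gaussians. If some step has an input-affine reverse model with finitely many channels, then $x_0$ is Gaussian, possibly degenerate.
\end{theorem}
\begin{proof}
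For that step put $X=G_k^{-1}x_{k+1}$ and $Z=G_k^{-1}F_kx_k$, so that $X=Z+u_k$. With $K(x)=|x|^2/2+\log p_X(x)$, Bayes' formula gives
\[
\log E[\exp(t^\top Z)\mid X=x]=K(x+t)-K(x).
\]
It also gives $E[\exp(|Z-x|^2/2)\mid X=x]<\infty$, so the conditional laws are sub-Gaussian.

Center the elements of $\cL$, and let the entries of $W$ be an orthonormal basis of the resulting space. Then $W$ is centered and sub-Gaussian. Thus $K_W(\xi)=\log E\exp(\xi^\top W)$ is convex and real analytic, with $0\le K_W(\xi)\le C|\xi|^2$. For almost every $x$ there is a matrix $B(x)$ such that
\begin{equation}\label{cgf}
K_W(B(x)^\top t)=K(x+t)-K(x)-t^\top\nabla K(x)\quad\text{for all }t .
\end{equation}
In particular $B(x)B(x)^\top=\nabla^2K(x)$. Convexity and the quadratic bound give $|\nabla K_W(\xi)|\le4C|\xi|$. So, for $B$ and $B'$ in a bounded set,
\begin{equation}\label{lip}
|K_W(B^\top t)-K_W(B'^\top t)|\le C'|t|^2\|B-B'\| .
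\end{equation}

The Taylor coefficients of degree at least three of $t\mapsto K_W(B^\top t)$ at $t=0$ are polynomials in $B$. Let $\Gamma$ be their common real zero set. It contains $0$, and $K_W(B^\top t)$ is quadratic in $t$ for every $B\in\Gamma$. By Hilbert's basis theorem, finitely many of the coefficients define $\Gamma$. Let $P(B)$ be the sum of their squares.

After merging equal components, $p_X=\sum_i\exp(q_i)$ with quadratic polynomials $q_i$ whose pairwise differences are nonconstant. Choose a unit vector $\nu$ at which the leading homogeneous part of each difference is nonzero. For $j=1,2,\dots$ choose $y_j$, within distance one of $j\nu$, at which \eqref{cgf} holds. After relabelling, there is a $c>0$ with $(q_i-q_1)(y_j)\le-cj$ for all $i\ne1$ and all large $j$.

Now $K$ differs from a quadratic by $\log(1+\sum_{i\ne1}\exp(q_i-q_1))$. Each fixed derivative of this function is exponentially small in $j$ at $y_j$. Hence $B(y_j)$ is bounded, and $P(B(y_j))$ is exponentially small. By \L ojasiewicz's inequality, there are $B_j\in\Gamma$ and $c'>0$ with $\|B(y_j)-B_j\|=O(e^{-c'j})$.

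Fix $y\in\R^n$, and put $x=y_j$ and $t=y-y_j$ in \eqref{cgf} and \eqref{lip}. This gives
\[
\Big|K(y)-K(y_j)-(y-y_j)^\top\nabla K(y_j)-K_W\big(B_j^\top(y-y_j)\big)\Big|=O(j^2e^{-c'j}).
\]
So $K$ is a pointwise limit of polynomials of degree at most two, and is itself such a polynomial. Hence $X$ is Gaussian. Since $X$ is a nonsingular linear image of $x_0$ plus an independent Gaussian vector, dividing characteristic functions shows that $x_0$ is Gaussian.
\end{proof}

In particular, the theorem excludes the empirical law of every finite data set with at least two distinct points.

\section{A non-Gaussian example with three channels}\label{sex}

The conjecture of \cite{DAM} concerns $M=n$. The following example shows that its analogue for larger $M$ is false. So Theorem \ref{tgmm} cannot be extended to all initial laws.

Take \eqref{ddpm} with $n=1$, and let $x_0$ have density proportional to $\phi_1(z)(1+\delta_0\cos z)$. We show that if $\delta_0>0$ is below an absolute constant, then every step of every schedule has an input-affine reverse model with three channels.

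Suppose $x_k$ has density proportional to $\phi_1(z)(1+\delta_k\cos\omega z)$, with $0<\delta_k\le\delta_0$ and $0<\omega\le1$. Put
\[
\rho=\sqrt{1-\epsilon_k},\qquad\kappa=\omega\sqrt{\epsilon_k},\qquad\delta=\delta_ke^{-\kappa^2/2},\qquad\psi=\omega\rho x .
\]
Then $x_{k+1}$ has density proportional to $\phi_1(x)(1+\delta\cos\psi)$, which is of the same form. Given $x_{k+1}=x$, we have $x_k=\rho x+\sqrt{\epsilon_k}\,Y$, where $Y$ has density proportional to $\phi_1(y)(1+\delta_k\cos(\psi+\kappa y))$. Hence
\begin{equation}\label{target}
Ee^{tY}=e^{t^2/2}\big[1-a_1(1-\cos\kappa t)-a_2\sin\kappa t\big],\qquad
(a_1,a_2)=\frac{\delta(\cos\psi,\sin\psi)}{1+\delta\cos\psi}.
\end{equation}

Define the unit vector
\[
b(x)=\frac1{\sqrt2}\left(1,\ \frac{\cos\psi+\delta}{1+\delta\cos\psi},\ \frac{\sqrt{1-\delta^2}\,\sin\psi}{1+\delta\cos\psi}\right)
\]
and the linear forms
\[
l_0(\xi)=\sqrt2\,\xi_1,\qquad l_1(\xi)=\frac{\sqrt2\,\delta(\xi_2-\delta\xi_1)}{1-\delta^2},\qquad l_2(\xi)=\frac{\sqrt2\,\delta\,\xi_3}{\sqrt{1-\delta^2}} .
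\]
At $b(x)$ these forms take the values $1$, $a_1$ and $a_2$. On $\R^3$ let $R_s(v)=\sin(s|v|)/|v|$ and $U=\int_0^\kappa e^{s^2/2}R_s\,ds$. Set
\[
p_V=\phi_3-l_0(\nabla)l_1(\nabla)(\phi_3U)+e^{\kappa^2/2}\,l_2(\nabla)(\phi_3R_\kappa).
\]

Uniformly in $0<\kappa\le1$, both $R_\kappa$ and its gradient are $O(\jb v^{-1})$. Integration by parts in $s$ shows that $U$ and its first two derivatives are $O(\jb v^{-2})$. Thus $|p_V/\phi_3-1|\le C\delta$ for $\delta\le 1/2$, with an absolute constant $C$. So $p_V>0$ when $\delta_0$ is small.

The function $R_s(v)$ is $s$ times the average of $\cos(s\nu^\top v)$ over unit vectors $\nu$. Therefore $\int e^{\xi^\top v}\phi_3R_s\,dv=e^{(|\xi|^2-s^2)/2}R_s(\xi)$, and
\[
\int e^{\xi^\top v}p_V(v)\,dv=e^{|\xi|^2/2}\left[1-l_0(\xi)l_1(\xi)\frac{1-\cos\kappa|\xi|}{|\xi|^2}-l_2(\xi)\frac{\sin\kappa|\xi|}{|\xi|}\right].
\]
At $\xi=0$ this shows that $p_V$ is a probability density. At $\xi=tb(x)$ it equals \eqref{target}. By Lemma \ref{lreduce},
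\[
x_k=\sqrt{1-\epsilon_k}\,x_{k+1}+\sqrt{\epsilon_k}\;b(x_{k+1})^\top v_{k+1},\qquad v_{k+1}\sim p_V,
\]
is an exact reverse model.

\section{Conclusion}\label{sconc}

The input-affine form can survive time reversal in discrete time. With bounded smooth coefficients and power-tailed noise, it does so after the first step for every initial law, using a fixed number of channels. The reason is that each finite moment imposes an algebraic constraint on the reverse model, and a power tail leaves only finitely many constraints to meet. Gaussian noise imposes infinitely many, and generic initial laws violate them.

These are existence results. The number of channels in our construction is at least exponential in $n$, and we have not shown how to learn the law of the reverse noise from data. It remains to close the gap between this number and the bound \eqref{count}, to treat integer tail indices and singular noise gains, and to characterize the exceptional initial laws for which Gaussian noise admits finitely many channels.

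\appendix
We show that Theorem \ref{tlinear} fails for $R=\infty$. Let $n=1$, $x_0=0$ and $x_{k+1}=x_k+u_k$, with noise density $q=t_1$. Suppose the step from $x_2$ to $x_1$ has an input-affine reverse model. For almost every $x$, the finite-dimensional space $\cL$ then contains a variable $Y_x$ with density $q(y)q(x-y)/(q*q)(x)$. With $p=\alpha+1$, these variables have finite $p$-th moments, so $\cL\subset L^p$.

Let $x\to\infty$, and put $d_x=\dist(Y_x,\{0,x\})$. The density of $Y_x$ is symmetric about $x/2$, and $(q*q)(x)$ is comparable to $q(x)$. Hence the density is comparable to $q(y)$ for $-x\le y\le x/2$, and is $O(x^{1+\alpha}|y|^{-2-2\alpha})$ for $y<-x$. It follows that the variables $d_x$ are tight, while $Ed_x^p$ is comparable to $x$.

In particular, $Y_x/x$ is bounded in $L^p$. Along a sequence it converges in $L^p$ to some $Y\in\cL$, and $Y\in\{0,1\}$ almost surely. Put $Z_x=Y_x-xY\in\cL$. We always have $|Z_x|\ge d_x$, with equality when $|Z_x|<x/2$. The probability of that event tends to one. Thus the $Z_x$ are tight, and $\|Z_x\|_p\to\infty$.

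The unit vectors $Z_x/\|Z_x\|_p$ of $\cL$ therefore tend to zero in probability. This contradicts the compactness of the unit sphere of $\cL$.

\end{document}
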